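# Minimal Quantum Memory for the Realization of Stable Classical Linear Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the least memory with which a quantum device can reproduce a classical linear stochastic system that is stable, controllable and observable and has nondegenerate output noise. Memory is measured by the von Neumann entropy, or a Rényi entropy of order greater than one, of the device under vacuum input. The device may be nonlinear, non-Gaussian and infinite-dimensional. The minimum is computed from Lyapunov and Riccati equations, and it is attained by a stable linear optical network with one oscillator per classical state. For the task of generating the output process, the minimum von Neumann entropy also gives the exact asymptotic number of qubits per copy, with an exponential strong converse. For the same task, at fixed small error in total variation, we give systems of order $N$ that need $O(\log N)$ qubits but $\Omega(\sqrt N)$ classical bits. The main tool is a sharp Schatten norm inequality for operators dominated by a Gaussian law.

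*Keywords:* Classical linear stochastic system; Quantum optical realization; Quantum memory; Canonical correlations; Entanglement of purification.

## 1. Introduction and Motivation

Classical filters and controllers can be built from quantum optical components. Wang, Nurdin, Zhang and James [1] proved this for a class of linear stochastic systems, using the realizability and synthesis theory of [2], [3]. For instance, they realize

$$d\xi=-\xi\,dt+dv_1,\qquad dy=\xi\,dt+dv_2 \tag{1}$$

by one open oscillator whose position is $\xi$. Their motivation was the prospect of doing better than classical hardware. Their construction has free parameters, and a device of a quite different kind might be more economical than any choice of them. This leaves two questions: what is the best quantum realization of a given classical system, and what does it gain over a classical one?

We answer these questions with memory as the resource. The results hold for stable, controllable and observable systems with nondegenerate output noise.

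* Theorem 1 gives the least entropy that any quantum realization stores under vacuum input, and constructs a stable linear realization attaining it. In the setting of [1], one choice of the free parameters turns out to be optimal among all quantum devices.
* Theorem 3 shows that, for generating many independent copies of the output, this entropy is the exact threshold for the logarithm of the Hilbert space dimension per copy.
* Theorem 4 gives an exponential gap between qubits and bits for generating the output of a bank of weakly driven copies of (1).

Quantum memory savings for stochastic processes were discovered by Gu et al. [4]. Garner et al. [5] bounded the entropy of a quantum model of a Gaussian walk on the circle. Such constructions give upper bounds. Their optimality has been proved for particular processes [6], but it fails in general, because added phases can lower the entropy [7]. General lower bounds come from the information shared by past and future [4], [8], and for our systems that information is strictly below the minimum. The least number of memory modes for the sequential synthesis of a given Gaussian transformation is found in [9].

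Our lower bound, Theorem 2, evaluates the entanglement of purification [10] of a pair of classical Gaussian vectors. This quantity is known for a pair of classical bits [11], and it is not additive in general [12]. Gaussian optimality theorems for the entanglement of formation [13], [14] use information about both conjugate quadratures. Here only the law of commuting variables is prescribed, so a different argument is needed. An exponential quantum advantage for a static sampling problem was proved in [15]. Theorem 4 obtains one for a time-invariant linear system.

Section 2 collects background. Section 3 proves the formula for the minimal memory and applies it to (1). Section 4 treats finite-dimensional devices, and Section 5 concludes.

*Notation.* Transposes and adjoints are written $M^\top$ and $M^*$. The Schatten norm of order $r$ is $\|M\|_r$, and $\Pi^\perp=I-\Pi$ for a projection $\Pi$. Logarithms are natural. Total variation distance takes values in $[0,1]$. Hilbert spaces are separable.

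## 2. Preliminaries

### 2.1 Classical and quantum random variables

Let $(X,Y)$ be a centered Gaussian pair of vectors with $\operatorname{cov}(Y|X)>0$. Separate linear maps of $X$ and $Y$ produce independent pairs $(X_i,Y_i)$ of standard normal variables, whose correlations $\sigma_i\in(0,1)$ are the nonzero *canonical correlations*. Put
$$\nu_i=(1-\sigma_i^2)^{-1/2}.$$
The numbers $\nu_i^2$ are the eigenvalues of $\operatorname{cov}(Y)\operatorname{cov}(Y|X)^{-1}$ that differ from one.

A density operator $\rho$ has entropies $S_1(\rho)=-\operatorname{tr}\rho\log\rho$ and $S_\alpha(\rho)=(1-\alpha)^{-1}\log\operatorname{tr}\rho^\alpha$ for $\alpha>1$. They satisfy $S_\alpha\le S_1$.

Let $\tau(\nu)$ be the thermal state of an oscillator with mean photon number $(\nu-1)/2$. If $\nu=\coth\omega$, its eigenvalues are $(1-e^{-2\omega})e^{-2j\omega}$, $j\ge0$. Its entropies are

$$
\begin{aligned}
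s_\alpha(\nu)&=\frac1{\alpha-1}\log\Big[\Big(\frac{\nu+1}2\Big)^\alpha-\Big(\frac{\nu-1}2\Big)^\alpha\Big],\\
s_1(\nu)&=\frac{\nu+1}2\log\frac{\nu+1}2-\frac{\nu-1}2\log\frac{\nu-1}2 .
\end{aligned}\tag{2}
$$

Note that $s_\alpha(1)=0$ and that $s_\alpha\to s_1$ as $\alpha\downarrow1$.

### 2.2 Classical linear systems

We consider the stationary regime of

$$d\xi=A\xi\,dt+B\,dv_1,\qquad dy=C\xi\,dt+dv_2, \tag{3}$$

where $\xi\in\mathbb R^n$, $n\ge1$, and $v_1,v_2$ are independent standard Wiener processes on the real line. The output noise $D\,dv_2$ of [1], with $D$ of full row rank, reduces to this form on multiplying $y$ by $(DD^\top)^{-1/2}$. We write $y_-$ and $y_+$ for the output increments before and after time zero. Standard facts on Riccati equations and Kalman filtering can be found in [16].

### 2.3 Quantum linear stochastic systems

Take $n$ oscillators with $[q_j,p_l]=2i\delta_{jl}$ and input fields with conjugate quadratures $v,u$. In the vacuum state, $v$ is a standard Wiener process. We use systems of the form

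$$
\begin{aligned}
dq&=A_qq\,dt+B_q\,dv, & dv_{\rm out}&=-B_p^\top q\,dt+dv,\\
dp&=A_pp\,dt+B_p\,du, & du_{\rm out}&=-B_q^\top p\,dt+du .
\end{aligned}\tag{4}
$$

For (4), the physical realizability conditions of [2] reduce to

$$A_p=-A_q^\top-B_pB_q^\top. \tag{5}$$

When (5) holds, the system has a quadratic Hamiltonian $H$ and linear coupling operators $L_j$, and the optical synthesis of [3] applies.

The system is *stable* if $A_q$ and $A_p$ are Hurwitz. Its stationary state under vacuum input is then Gaussian with covariance $\operatorname{diag}(V_q,V_p)$, where $V_q,V_p$ are the controllability Gramians of $(A_q,B_q)$ and $(A_p,B_p)$. In suitable canonical coordinates this state is $\bigotimes_i\tau(\nu_i)$, where the $\nu_i^2$ are the eigenvalues of $V_qV_p$.

## 3. Quantum Realization with Minimal Memory

The memory needed depends on which inputs the device must accept. We distinguish three types of realization.

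* **Type (a).** Both $v_1$ and $v_2$ are supplied as quadratures of input fields. This is the setting of [1].
* **Type (b).** Only $v_1$ is supplied. The device produces the output noise itself.
* **Type (c).** Nothing is supplied. The device generates the process $y$.

Let $v_e$ denote the supplied inputs, and call the others *hidden*. We represent the Fock space $\mathfrak F_T$ of the supplied fields on $[0,T]$ as the space of square integrable functions of the Wiener path $v_e$. For type (c), $\mathfrak F_T=\mathbb C$.

**Definition 1.** A *device* with memory space $\mathfrak h$ consists of:

1. a measure $\varrho$ on past records $y_-$, with values in the positive trace class operators on $\mathfrak h$, whose total mass $\rho$ has trace one;
2. for each $T>0$, a positive operator valued measure (POVM) $E_T$ on $\mathfrak h\otimes\mathfrak F_T$, whose outcome is the record $y_+$ on $[0,T]$.

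The device *realizes* (3) if, for all $T$, all unit vectors $\phi\in\mathfrak F_T$ and all measurable sets $\mathcal U,\mathcal V$,

$$\operatorname{tr}\big[(\varrho(\mathcal U)\otimes|\phi\rangle\langle\phi|)\,E_T(\mathcal V)\big]=\mathbf E\big[|\phi(v_e)|^2\,1_{\mathcal U}(y_-)1_{\mathcal V}(y_+)\big], \tag{6}$$

where the expectation refers to (3). We call $\rho$ the *memory state*.

**Remark 1.** The measure $\varrho$ is the joint state of the record and the memory after operation with vacuum input up to time zero. Equation (6) says that the device then responds correctly to any state of the supplied fields. The definition puts no restriction on the internal dynamics. Everything that the device carries across time zero, including stored randomness and delay lines, belongs to $\mathfrak h$.

**Assumption 1.** The matrix $A$ is Hurwitz, $(A,B)$ is controllable, and $(C,A)$ is observable.

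Apart from observability, this is equivalent to the assumption made in [1].

Set $(B_e,B_h)=(B,0)$ for types (a) and (b), and $(B_e,B_h)=(0,B)$ for type (c). Under Assumption 1, the following equations have unique positive definite solutions:

$$AP+PA^\top+BB^\top=0, \tag{7}$$
$$A\Sigma+\Sigma A^\top+BB^\top-\Sigma C^\top C\Sigma=0, \tag{8}$$
$$A^\top\Omega+\Omega A+C^\top C-\Omega B_hB_h^\top\Omega=0. \tag{9}$$

Here $P=\operatorname{cov}\xi(0)$, $\Sigma=\operatorname{cov}(\xi(0)|y_-)\le P$, and $A_\Omega=A-B_hB_h^\top\Omega$ is Hurwitz. Put $R=0$ for type (a), and $R=\Omega^{-1}$ for types (b) and (c). In every case

$$AR+RA^\top+RC^\top CR-B_hB_h^\top=0. \tag{10}$$

**Theorem 1.** *Let Assumption 1 hold and fix one of the three types. Let $\nu_1^2,\dots,\nu_n^2$ be the eigenvalues of*
$$(P+R)(\Sigma+R)^{-1}.$$
*Then the memory state of every device realizing (3) satisfies*

$$S_\alpha(\rho)\ \ge\ \sum_{i=1}^n s_\alpha(\nu_i),\qquad 1\le\alpha<\infty. \tag{11}$$

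*Equality holds for all these $\alpha$ for the stable $n$-oscillator realization (4) obtained as follows.*

1. *Take $v=(v_1,v_2)$ and $Z=\Sigma+R$.*
2. *Set*
$$A_q=A,\qquad B_q=[\,B_e\ \ \ {-RC^\top}\,],\qquad B_p=[\,Z^{-1}B_e\ \ \ {-C^\top}\,]. \tag{12}$$
3. *Define $A_p$ by (5), and let $y$ be the second block of $v_{\rm out}$.*

The lower bound rests on a static inequality. Let $K$ be a Hilbert–Schmidt operator between two Hilbert spaces. Let $X=(X_1,\dots,X_k)$ be commuting self-adjoint operators on its target space, and let $Y=(Y_1,\dots,Y_k)$ be commuting self-adjoint operators on its source space. Left multiplication by $X$ commutes with right multiplication by $Y$. Their joint spectral measure in the vector $K$ is

$$m_K(\mathcal U\times\mathcal V)=\|1_{\mathcal U}(X)\,K\,1_{\mathcal V}(Y)\|_2^2 .$$

**Theorem 2.** *Let $\gamma$ be the law of $k$ independent pairs of standard normal variables, jointly Gaussian with correlations $\sigma_i\in(0,1)$, and let $\nu_i=(1-\sigma_i^2)^{-1/2}$. If $m_K\le\gamma$, then for every $\alpha>1$*

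$$\|K\|_{2\alpha}^2\le\exp\Big(-\frac{\alpha-1}{\alpha}\sum_i s_\alpha(\nu_i)\Big). \tag{13}$$

*In particular, if $m_K=\gamma$, then $S_\alpha(KK^*)\ge\sum_is_\alpha(\nu_i)$ for all $\alpha\ge1$.*

**Remark 2.** Equality holds when $K$ is the integral operator whose kernel is the square root of the density of $\gamma$. This kernel is the wave function of a product of two-mode squeezed states. So these states have the least entanglement among all pure states that produce $\gamma$ by local measurements, and the least value is additive.

For scalar kernels and integer $\alpha$, (13) follows from the triangle inequality. We need $\alpha$ near one, where pointwise domination of general kernels does not imply domination of Schatten norms [17]. The proof tilts $K$ by Gaussian weights, an idea taken from stochastic localization [18], and applies a maximum principle. It uses the following lemma.

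**Lemma 1.** *For $\alpha>1$, define $\psi$ on $[1,\infty)$ by $\psi(\cosh\omega)=\sinh\omega\coth\alpha\omega$, with $\psi(1)=1/\alpha$. Then $\psi$ is concave. Its tangent line $z\mapsto\mu z-\kappa$ at any point $z_0>1$ satisfies $0\le\kappa\le\mu$.*

**Proof.** We have $\psi'(\cosh\omega)=\coth\omega\coth\alpha\omega-\alpha/\sinh^2\alpha\omega$. The derivative of this expression in $\omega$ is

$$\frac{\alpha^2\coth\alpha\omega}{\sinh^2\alpha\omega}\,(2-k_1-k_2),\qquad k_1=\Big(\frac{\sinh\alpha\omega}{\alpha\sinh\omega}\Big)^2,\quad k_2=\frac{\tanh\alpha\omega}{\alpha\tanh\omega}.$$

Now $k_1k_2=\chi(\alpha\omega)/\chi(\omega)$, where $\chi(x)=\sinh^3x/(x^3\cosh x)$ is the function in Lazarević's inequality. It is increasing, because

$$x\sinh 2x\,(\log\chi)'(x)=2x(2+\cosh2x)-3\sinh2x=\sum_{j\ge2}\frac{(2j-2)(2x)^{2j+1}}{(2j+1)!}.$$

Thus $k_1+k_2\ge2\sqrt{k_1k_2}\ge2$, and $\psi$ is concave.

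Since $\psi(z)/z\to1$ as $z\to\infty$, concavity gives $\mu\ge1$. Since $\psi(z)\le z$, we get $\kappa=\mu z_0-\psi(z_0)\ge0$. Finally, $\mu-\kappa\ge\psi(1)>0$. $\square$

**Proof of Theorem 2.** We may assume $K\ne0$. For bounded $X,Y$, and for $t\ge0$ and $a,b\in\mathbb R^k$, put

$$M=e^{a\cdot X/2-t|X|^2/4}\,K\,e^{b\cdot Y/2-t|Y|^2/4},\qquad F(t,a,b)=\frac1\alpha\log\operatorname{tr}(MM^*)^\alpha .$$

Subscripts on $F$ denote partial derivatives, and $\nabla$ is the gradient in $(a,b)$. The hypothesis $m_K\le\gamma$ is used only in Step 4.

*Step 1: derivatives of $F$.* Suppose that $K$ is an invertible square matrix, so that $F$ is smooth. Fix a point $(t,a,b)$. Choose orthonormal bases in which $M=\operatorname{diag}(\sqrt{\lambda_j})$ at this point. Scaling $K$ only adds a constant to $F$, so we may assume $\sum_j\lambda_j^\alpha=1$. Define

$$w_{jl}=\frac{\lambda_j^\alpha+\lambda_l^\alpha}2,\qquad z_{jl}=\frac{\lambda_j+\lambda_l}{2\sqrt{\lambda_j\lambda_l}},\qquad d_{jl}=\sqrt{\lambda_j\lambda_l}\,\frac{\lambda_j^\alpha-\lambda_l^\alpha}{\lambda_j-\lambda_l},$$

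with $d_{jl}=\alpha\lambda_j^\alpha$ when $\lambda_j=\lambda_l$. Writing $\lambda_j/\lambda_l=e^{2\omega}$ shows that $w_{jl}=d_{jl}\,\psi(z_{jl})$.

The first derivatives are
$$F_{a_i}=\sum_j\lambda_j^\alpha(X_i)_{jj},\qquad F_{b_i}=\sum_j\lambda_j^\alpha(Y_i)_{jj},\qquad -2F_t=\sum_j\lambda_j^\alpha(|X|^2+|Y|^2)_{jj}.$$
Let $\hat X^i=X_i-F_{a_i}I$ and $\hat Y^i=Y_i-F_{b_i}I$, with the derivatives evaluated at the fixed point. Then

$$-2F_t=|\nabla F|^2+\sum_i\sum_{j,l}w_{jl}\big(|\hat X^i_{jl}|^2+|\hat Y^i_{jl}|^2\big). \tag{14}$$

To compute the Hessian, we may generate the variations in $a,b$ by $\hat X,\hat Y$ in place of $X,Y$. This changes $F$ by an affine function and makes its gradient vanish at the fixed point. We then have, for all $a,b$,
$$\partial_{a_i}\operatorname{tr}(MM^*)^\alpha=\alpha\operatorname{tr}\big[\hat X^i(MM^*)^\alpha\big].$$
At the fixed point,
$$\partial_{a_i}(MM^*)_{jl}=\tfrac12(\lambda_j+\lambda_l)\hat X^i_{jl},\qquad \partial_{b_i}(MM^*)_{jl}=\sqrt{\lambda_j\lambda_l}\,\hat Y^i_{jl}.$$
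The derivative of $(MM^*)^\alpha$ is obtained by multiplying these entries by the divided differences $(\lambda_j^\alpha-\lambda_l^\alpha)/(\lambda_j-\lambda_l)$. Using also the symmetry between $M$ and $M^*$, we find

$$
\begin{gathered}
F_{a_ia_i}=\sum_{j,l}d_{jl}z_{jl}|\hat X^i_{jl}|^2,\qquad F_{b_ib_i}=\sum_{j,l}d_{jl}z_{jl}|\hat Y^i_{jl}|^2,\\
F_{a_ib_i}=\sum_{j,l}d_{jl}\operatorname{Re}\big(\overline{\hat X^i_{jl}}\,\hat Y^i_{jl}\big).
\end{gathered}\tag{15}
$$

Let $\mu_iz-\kappa_i$ be any tangent lines of $\psi$, and put
$$\mathcal D=\sum_i\big[\mu_i(\partial_{a_i}^2+\partial_{b_i}^2)-2\kappa_i\,\partial_{a_i}\partial_{b_i}\big].$$
By Lemma 1, the coefficient matrix of $\mathcal D$ is positive semidefinite. Since $\kappa_i\ge0$, (15) gives
$$\mathcal DF\ge\sum_i\sum_{j,l}d_{jl}(\mu_iz_{jl}-\kappa_i)\big(|\hat X^i_{jl}|^2+|\hat Y^i_{jl}|^2\big).$$
Concavity gives $d_{jl}(\mu_iz_{jl}-\kappa_i)\ge d_{jl}\psi(z_{jl})=w_{jl}$. Hence (14) yields

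$$-2F_t\le\mathcal DF+|\nabla F|^2. \tag{16}$$

*Step 2: a Gaussian solution of (16).* Let
$$\Lambda(t,a,b)=\log\int e^{a\cdot x+b\cdot x'-t(|x|^2+|x'|^2)/2}\,\gamma(dx,dx').$$
Under the tilted law, the $i$th pair has variances $V_i$ and covariance $c_i>0$, where
$$(V_i\pm c_i)^{-1}=t+(1\pm\sigma_i)^{-1}.$$
Therefore
$$\Lambda_{a_ia_i}=\Lambda_{b_ib_i}=V_i,\qquad \Lambda_{a_ib_i}=c_i,\qquad -2\Lambda_t=2\sum_iV_i+|\nabla\Lambda|^2 .$$

Define $\omega_i(t)>0$ by
$$\cosh\omega_i=\frac{V_i}{c_i}=\frac{1+(1-\sigma_i^2)t}{\sigma_i}.$$
Then $\coth\omega_i(0)=\nu_i$, and $\omega_i(t)\to\infty$ as $t\to\infty$. Also $c_i\sinh^2\omega_i=(V_i^2-c_i^2)/c_i=(1-\sigma_i^2)/\sigma_i$, so $\dot\omega_i=c_i\sinh\omega_i$.

Put
$$\ell(\omega)=\log(1-e^{-2\omega})-\frac1\alpha\log(1-e^{-2\alpha\omega})=-\frac{\alpha-1}{\alpha}\,s_\alpha(\coth\omega),$$
so that $\ell'(\omega)=\coth\omega-\coth\alpha\omega$. Define $F^0=\Lambda+\sum_i\ell(\omega_i(t))$. At time $t$, choose the tangent lines in $\mathcal D$ at the points $\cosh\omega_i(t)$. Then

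$$
\begin{aligned}
-2F^0_t-|\nabla F^0|^2&=2\sum_ic_i\big[\cosh\omega_i-\ell'(\omega_i)\sinh\omega_i\big]\\
&=2\sum_ic_i\,\psi(\cosh\omega_i)=2\sum_i(\mu_iV_i-\kappa_ic_i)=\mathcal DF^0 .
\end{aligned}
$$

Thus $F^0$ satisfies (16) with equality.

*Step 3: comparison.* We claim that, for every $t_1>0$,

$$(F-F^0)(0,0,0)\le\sup_{a,b}\,(F-F^0)(t_1,a,b). \tag{17}$$

First let $K$ be an invertible matrix. The function $F$ is bounded above by a multiple of $1+|a|+|b|$, while $F^0$ grows quadratically in $(a,b)$, uniformly for $t\in[0,t_1]$. So for $\varepsilon>0$, the function $F-F^0+\varepsilon t$ attains its maximum on $[0,t_1]\times\mathbb R^{2k}$.

At a maximum point, $\nabla F=\nabla F^0$ and $\mathcal D(F-F^0)\le0$. Steps 1 and 2 then give $\partial_t(F-F^0+\varepsilon t)\ge\varepsilon$. The maximum therefore lies at $t=t_1$. Letting $\varepsilon\to0$ proves (17).

Now let $K$ be any nonzero Hilbert–Schmidt operator, with $X,Y$ bounded. Approximate $X,Y$ in norm by commuting tuples with finite spectrum, and approximate $K$ in Hilbert–Schmidt norm by operators of finite rank. Each approximant acts between finite-dimensional subspaces that are invariant under the approximating tuples. Pad it with zeros to a square matrix and perturb it to an invertible one. The corresponding functions $F$ converge locally uniformly and obey a common linear upper bound. Hence (17) passes to the limit.

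*Step 4: conclusion.* Let $X,Y$ be bounded and $m_K\le\gamma$. Then $F\le\log\|M\|_2^2\le\Lambda$. The right side of (17) is thus at most $-\sum_i\ell(\omega_i(t_1))$, which tends to zero as $t_1\to\infty$. Hence $F(0,0,0)\le\sum_i\ell(\omega_i(0))$, which is (13).

For unbounded $X,Y$, apply this to $1_{\{|X|\le r\}}K1_{\{|Y|\le r\}}$, whose measure is still dominated by $\gamma$, and let $r\to\infty$. The assertion for $\alpha=1$ follows from $S_1\ge S_\alpha$ on letting $\alpha\downarrow1$. $\square$

The next lemma connects Theorem 2 with devices.

**Lemma 2.** *Fix a device, a time $T$ and an input state $\phi$. Let $X(y_-)$ and $Y(y_+)$ be $\mathbb R^k$-valued statistics of its record. There is a Hilbert–Schmidt operator $K$, with commuting tuples as above, such that $m_K$ is the joint law of these statistics and $KK^*$ has the same nonzero eigenvalues as $\rho$.*

**Proof.** Since $0\le\varrho(\mathcal U)\le\rho$, we can write $\varrho(\mathcal U)=\rho^{1/2}E_-(\mathcal U)\rho^{1/2}$ for a POVM $E_-$ on the support of $\rho$. Put $E_+=\langle\phi|E_T|\phi\rangle$. The law of the record is $\operatorname{tr}[\rho^{1/2}E_-(\cdot)\rho^{1/2}E_+(\cdot)]$.

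Push $E_-$ and $E_+$ forward under the statistics. By Naimark's theorem, the results are compressions of projection valued measures on $\mathbb R^k$ by isometries $W_-$ and $W_+$. Take $K=W_-\rho^{1/2}W_+^*$. $\square$

**Proof of Theorem 1.** *Lower bound.* We apply Theorem 2 to two estimates of $\xi(0)$, one from the past and one from the future. Let $X$ be the Kalman estimate $\mathbf E[\xi(0)|y_-]$, and let
$$Y_T=\Omega^{-1}\int_0^Te^{A_\Omega^\top t}C^\top dy(t).$$
By (9), $A_\Omega^\top\Omega+\Omega A=-C^\top C$. Integrating $d(e^{A_\Omega^\top t}\Omega\xi)$ therefore gives

$$\Omega Y_T=\Omega\xi(0)-e^{A_\Omega^\top T}\Omega\xi(T)+\int_0^Te^{A_\Omega^\top t}(\Omega B\,dv_1+C^\top dv_2). \tag{18}$$

Thus $Y_T=\Gamma_T\xi(0)+e_T+h_T$, where $\Gamma_T\to I$ as $T\to\infty$. Here $e_T$ and $h_T$ are Wiener integrals over $[0,T]$ of the supplied and the hidden inputs, respectively.

For type (a), $h_T=0$. For types (b) and (c), (9) and (18) give
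$$\operatorname{cov}h_T\to\Omega^{-1}\Big[\int_0^\infty e^{A_\Omega^\top t}(\Omega B_hB_h^\top\Omega+C^\top C)e^{A_\Omega t}dt\Big]\Omega^{-1}=\Omega^{-1}.$$
So $\operatorname{cov}h_T\to R$ in every case.

Choose the squeezed input state $\phi\propto\exp(-T|e_T|^2/4)$. Under the weight $|\phi|^2$ in (6), the vector $e_T$ is Gaussian with covariance at most $I/T$. It remains independent of $(X,\xi(0),h_T)$, whose law is unchanged. Consequently the pair $(X,Y_T)$ produced by the device is Gaussian, and
$$\operatorname{cov}Y_T\to P+R,\qquad\operatorname{cov}(Y_T|X)\to\Sigma+R>0 .$$
Apply Lemma 2 and Theorem 2 to its canonical pairs, and let $T\to\infty$. By Section 2.1, this gives (11).

*The construction realizes (3).* It is physically realizable by (5), and it satisfies
$$dq=Aq\,dt+B_e\,dv_1-RC^\top dv_2,\qquad dy=Cq\,dt+dv_2 .$$
In the stationary regime, $q$ and $y$ are functions of the commuting quadratures $v$, so their law is that of the same equations read classically. For type (a), these equations are (3).

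For types (b) and (c), the response to $B_e\,dv_1$ is the same as in (3). In each system, the remaining output is a centered Gaussian process independent of the supplied input. It suffices to compare the covariances of these two processes. Each has the form $\delta(t)I+Ce^{At}(VC^\top+B')$ at lags $t\ge0$. Here $V$ is the covariance of the remaining state, and $B'$ is the coefficient of $dv_2$ in its equation.

In (3), $B'=0$ and $V=P_h$, the Gramian of $(A,B_h)$. In the construction, $B'=-RC^\top$, and $V=P_h+R$ by (10). The covariances agree, which proves (6). By (7) and (10), we also have $V_q=P+R$ for all three types.

*Stability and entropy.* From (5) and (12),
$$A_p=-A^\top-Z^{-1}B_eB_e^\top-C^\top CR.$$
Direct multiplication gives

$$
\begin{aligned}
&Z\big(A_pZ^{-1}+Z^{-1}A_p^\top+B_pB_p^\top\big)Z\\
&\qquad=-\big(AZ+ZA^\top+B_eB_e^\top-\Sigma C^\top C\Sigma+RC^\top CR\big).
\end{aligned}
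$$

This vanishes, by the sum of (8) and (10). The pair $(A_p,B_p)$ arises by state feedback from $(-A^\top,B_p)$, which is controllable because $(C,A)$ is observable. Since $Z^{-1}>0$, Lyapunov's theorem shows that $A_p$ is Hurwitz and $V_p=Z^{-1}$.

Thus $V_qV_p=(P+R)(\Sigma+R)^{-1}$. The memory state is unitarily equivalent to $\bigotimes_i\tau(\nu_i)$, and equality holds in (11). $\square$

**Remark 3.** For type (a), the optimal system belongs to the family in [1, Theorem 1]. In the notation there, it has $B_3=\Sigma^{-1}B$, and all other free matrices are zero.

**Remark 4.** For type (c), the mutual information between past and future is $\sum_i\log\nu_i$. A classical generator has a discrete memory variable that makes past and future conditionally independent. Its Shannon entropy is at least Wyner's common information of $(X,Y_T)$. For Gaussian vectors, that information is $\frac12\sum_i\log\frac{1+\sigma_i}{1-\sigma_i}$ [19], which tends here to $\sum_i\operatorname{arcosh}\nu_i$.

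For $\nu>1$,
$$\log\nu<s_1(\nu)<\operatorname{arcosh}\nu .$$
Indeed, the three functions vanish at $\nu=1$, and at $\nu=\coth\omega$ their derivatives are $\tanh\omega<\omega<\sinh\omega$. Some $\nu_i$ exceeds one, because $P=\Sigma$ would force $C\Sigma=0$. Hence the optimal quantum generator stores strictly less entropy than every classical generator, for every system satisfying Assumption 1.

**Example 1.** For the system (1), $P=1/2$ and $\Sigma=\sqrt2-1$. The optimal gain for type (a) is $B_3=1+\sqrt2$, whereas the example in [1] uses $B_3=2$. The entropies are as follows.

| Realization | $R$ | $\nu^2$ | $S_1$ in bits |
|---|---|---|---|
| Example 1 of [1] | – | $5/4$ | 0.329 |
| Optimal, type (a) | $0$ | $(1+\sqrt2)/2$ | 0.287 |
| Optimal, type (b) | $2$ | $5(\sqrt2-1)/2$ | 0.073 |
| Optimal, type (c) | $1+\sqrt2$ | $(4+3\sqrt2)/8$ | 0.064 |

By Remark 4, a classical generator of the same output stores at least $0.25$ bits.

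## 4. Application

We now ask how large a Hilbert space is needed to generate the outputs of $N$ independent copies of (3). All devices in this section are of type (c), and they may process the copies jointly. The *error* of a device on a time interval is the total variation distance between its output law and the required law on that interval.

**Theorem 3.** *Let Assumption 1 hold, and let $S_*=\sum_is_1(\nu_i)$ be the minimum in Theorem 1 for type (c).*

1. *If $r>S_*$, there is $c>0$ with the following property. For all large $N$, some time-invariant open quantum system of dimension at most $e^{Nr}$, with vacuum inputs and homodyne detection, has error at most $\sqrt{1+T}\,e^{-cN}$ over a run of any length $T$.*
2. *If $r<S_*$, there are $T,c>0$ such that, for every $N$, every device with $\dim\mathfrak h\le e^{Nr}$ has error at least $1-e^{-cN}$ on $[-T,T]$.*

For the first part we truncate the optimal linear system. The estimate below is a Duhamel argument, in the spirit of the approximation theory of [20].

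**Lemma 3.** *Let a linear quantum system with operators $H,L_j$ have stationary state $\rho$. Let $\Pi_0\le\Pi$ be projections onto spans of finitely many Fock states, with $\Pi^\perp L_j\Pi_0=0$ for all $j$ and $\eta=\operatorname{tr}\rho\Pi_0^\perp<1$. Start the system with operators $\Pi H\Pi,\ \Pi L_j\Pi$ in the state $\Pi\rho\Pi/\operatorname{tr}\rho\Pi$. Over a time $T$, the total variation distance $\epsilon$ between its homodyne record and the stationary record of the original system satisfies*

$$\epsilon^2\le2\eta+2T\|\Delta\|\sqrt\eta, \tag{19}$$

*where*
$$\Delta=-i\Pi H\Pi^\perp+\tfrac12\sum_j\big(\Pi L_j^*\Pi L_j\Pi^\perp-\Pi L_j^*\Pi^\perp L_j\big).$$

**Proof.** Let $\Psi_0$ purify $\rho$, and put $G=-iH-\frac12\sum_jL_j^*L_j$. Relative to Wiener measure, the record $z$ has density $\|\Psi_T\|^2$, where
$$d\Psi=G\Psi\,dt+\sum_jL_j\Psi\,dz_j;$$
see [21]. We use this equation only after multiplication by $\Pi$, and $\Pi G$ and $\Pi L_j$ are bounded.

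Let $\Psi'$ solve the corresponding equation for the truncated system, with $\Psi_0'=\Pi\Psi_0/\|\Pi\Psi_0\|$. Then $\langle\Psi'_0,\Psi_0\rangle\ge1-\eta$, and Itô's formula gives
$$\frac d{dt}\mathbf E\langle\Psi'_t,\Psi_t\rangle=\mathbf E\langle\Psi'_t,\Delta\Psi_t\rangle .$$
We have $\Delta\Pi_0=0$, and $\mathbf E\|\Pi_0^\perp\Psi_t\|^2=\eta$ by stationarity. The derivative therefore has modulus at most $\|\Delta\|\sqrt\eta$. Finally, the Cauchy–Schwarz inequality gives
$$\epsilon^2\le\mathbf E\|\Psi_T-\Psi'_T\|^2=2-2\operatorname{Re}\mathbf E\langle\Psi'_T,\Psi_T\rangle .\qquad\square$$

**Proof of Theorem 3.** *Part 1.* Take $N$ copies of the optimal realization, in coordinates where its state is a product of thermal states. Put $\bar n_i=(\nu_i-1)/2$. Since
$$s_1(\nu_i)=\inf_{\beta>0}\big[\beta\bar n_i-\log(1-e^{-\beta})\big],$$
we can choose $\beta_i>0$ and $\delta>0$ with $\delta+\sum_i[\beta_i\bar n_i-\log(1-e^{-\beta_i})]<r$.

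Let $\mathcal K$ be the sum of the photon numbers of all $nN$ modes, weighted by the $\beta_i$, and put $k_0=N(\delta+\sum_i\beta_i\bar n_i)$. Let $\Pi$ and $\Pi_0$ project onto $\mathcal K\le k_0$ and $\mathcal K\le k_0-\max_i\beta_i$. Each $L_j$ creates at most one photon, so $\Pi^\perp L_j\Pi_0=0$. Moreover,
$$\operatorname{tr}\Pi\le e^{k_0}\operatorname{tr}e^{-\mathcal K}\le e^{Nr}.$$

The photon numbers are independent geometric variables, so $\eta$ is exponentially small in $N$ by Chernoff's bound. The operator $\Delta$ has $O(N)$ terms, each quadratic in the mode operators, and the range of $\Pi$ contains $O(N)$ photons. Hence $\|\Delta\|=O(N^2)$, and (19) proves the claim.

*Part 2.* In the proof of Theorem 1, replace $X$ by the Kalman estimate from the record on $[-T,0]$. Its error covariance tends to $\Sigma$. We can therefore fix $T$ and $\alpha>1$ so that the numbers $\nu_i'$ of the pair $(X,Y_T)$ satisfy $S':=\sum_is_\alpha(\nu_i')>r$.

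Let $\gamma$ be the required law of the canonical pairs of all $N$ copies. For a device of dimension $d$ and error $\epsilon$, Lemma 2 gives an operator $K$ of rank at most $d$, with $\|K\|_2=1$ and with $m_K$ within distance $\epsilon$ of $\gamma$.

Let $f$ be the density, relative to $m_K$, of the absolutely continuous part of $\gamma$. Apply the function $\sqrt f$ of the left and right multiplication operators to $K$, and call the result $K'$. Then $m_{K'}=f\,m_K\le\gamma$, and
$$\operatorname{tr}K^*K'=\int\sqrt f\,dm_K\ge\int\min(1,f)\,dm_K\ge1-\epsilon .$$
Hölder's inequality for Schatten norms and Theorem 2 now give
$$(1-\epsilon)^2\le d^{\,1-1/\alpha}\|K'\|_{2\alpha}^2\le\exp\Big(-\frac{\alpha-1}\alpha N(S'-r)\Big).\qquad\square$$

**Example 2.** For a small canonical correlation $\sigma$, the quantum cost is of order $\sigma^2\log(1/\sigma)$, while the classical bound in Remark 4 is of order $\sigma$. This suggests combining many weak channels. For $N\ge10^4$, consider the system of order $N$ given by

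$$d\xi_j=-\xi_j\,dt+\theta\,dv_{1j},\qquad dy_j=\xi_j\,dt+dv_{2j},\qquad\theta^2=\frac{100}{\sqrt N}, \tag{20}$$

for $j=1,\dots,N$.

Put $\zeta=\sqrt{1+\theta^2}$. For one channel, $\Sigma=\zeta-1$ and $R=\zeta+1$. After a canonical rescaling of $q$ and $p$, the construction (12) becomes
$$dq=-q\,dt-\sqrt{\zeta+1}\,dv,\qquad dp=-\zeta p\,dt-\sqrt{\zeta+1}\,du,\qquad dy=\sqrt{\zeta+1}\,q\,dt+dv .$$
With $\mathsf a=(q+ip)/2$, this is the degenerate parametric amplifier

$$L=\sqrt{\zeta+1}\,\mathsf a,\qquad H=\frac{i(\zeta-1)}4(\mathsf a^{*2}-\mathsf a^2). \tag{21}$$

By a *classical device with $d$ states* we mean any generator whose past and future are conditionally independent given a variable with $d$ values.

**Theorem 4.** *The following hold for the system (20), with $N\ge10^4$.*

1. *For every $T>0$ and $\epsilon\in(0,1)$, a time-invariant open quantum system on $O\big(\log N\cdot\log\frac{2+T}{\epsilon}\big)$ qubits generates the output over a time $T$ with error at most $\epsilon$. The implied constant is absolute.*
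2. *Every classical device with error at most $1/20$ on $[-1,1]$ has at least $\frac1{10}e^{\sqrt N/2}$ states.*

**Proof.** *Part 1.* Take $N$ copies of (21), with total photon number $\mathcal N$. Let $\Pi=\Pi_0$ project onto $\mathcal N\le k$. Its rank is at most $(N+1)^k$.

The operators $L_j$ lower $\mathcal N$, and $\sum_jL_j^*L_j$ commutes with $\Pi$. Thus Lemma 3 applies with $\Delta=-i\Pi H\Pi^\perp$. For every vector $\varphi$ with finitely many photons,
$$\Big\|\sum_j\mathsf a_j^2\varphi\Big\|^2\le N\sum_j\|\mathsf a_j^2\varphi\|^2\le N\|\mathcal N\varphi\|^2 .$$
Since $\zeta-1\le\theta^2/2=50/\sqrt N$, it follows that $\|\Delta\|\le13(k+2)$.

Each stationary mode is centered Gaussian, with $V_q=(\zeta+1)/2$ and $V_p=(\zeta+1)/(2\zeta)$. The photon number generating function of a Gaussian state gives
$$\operatorname{tr}\rho\,2^{\mathcal N}=\Big[\Big(1-\frac{V_q-1}2\Big)\Big(1-\frac{V_p-1}2\Big)\Big]^{-N/2}=\Big(1-\frac{5(\zeta-1)^2}{16\zeta}\Big)^{-N/2}.$$
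This is bounded uniformly in $N$, so $\eta=O(2^{-k})$. By (19), $k=O(\log\frac{2+T}\epsilon)$ suffices.

*Part 2.* We use an inner product test, as in lower bounds for the gap Hamming problem [22]. Let $X,Y\in\mathbb R^N$ be the output increments over $[-1,0]$ and $[0,1]$, divided by $\sqrt{1+\theta^2/e}$. Under (20), each has the standard normal law $\gamma_N$, and the pairs $(X_j,Y_j)$ are independent with correlation
$$\sigma=\frac{\theta^2(1-e^{-1})^2}{2(1+\theta^2/e)}\ge\frac{\theta^2}7 .$$
Thus $N\sigma^2>200$. By Chebyshev's inequality, the event $\mathcal E=\{X\cdot Y\ge N\sigma/2\}$ has probability at least $1-8/(N\sigma^2)>0.95$. The law $Q$ of $(X,Y)$ under the device therefore satisfies $Q(\mathcal E)\ge0.9$.

Choose a set $\mathcal U$ such that the first marginal of $Q$ is at most $2\gamma_N$ on $\mathcal U$ and at least $2\gamma_N$ outside it. By the error bound, this marginal gives the complement of $\mathcal U$ mass at most $0.1$. Choose $\mathcal V$ in the same way for the second marginal.

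The restriction of $Q$ to $\mathcal U\times\mathcal V$ gives $\mathcal E$ mass at least $0.7$. It has the form $\sum_{w=1}^dm_w\,\pi_w\otimes\pi_w'$, with probability measures $\pi_w,\pi'_w$ and $\sum_wm_w\le1$. The terms with $m_w<1/(5d)$ contribute at most $0.2$. Hence some term with $m_w\ge1/(5d)$ satisfies
$$(\pi_w\otimes\pi_w')(\mathcal E)\ge\tfrac12,\qquad\pi_w\le10d\,\gamma_N,\qquad\pi'_w\le10d\,\gamma_N .$$

Let $\Gamma,\Gamma'$ be the second moment matrices of $\pi_w,\pi_w'$, and let $g_j$ be the eigenvalues of $\Gamma$. The relative entropy of $\pi_w$ with respect to $\gamma_N$ is at most $h=\log(10d)$. Gaussian laws maximize entropy for given second moments, so
$$2h\ge\sum_j(g_j-1-\log g_j)\ge\sum_j(\sqrt{g_j}-1)^2 .$$
The triangle inequality in $\ell^4$ gives $(\operatorname{tr}\Gamma^2)^{1/4}\le N^{1/4}+\sqrt{2h}$. The same bound holds for $\Gamma'$. Therefore
$$16N\le\frac{N^2\sigma^2}8\le\int(x\cdot x')^2\,d(\pi_w\otimes\pi'_w)=\operatorname{tr}\Gamma\Gamma'\le\big(N^{1/4}+\sqrt{2h}\big)^4 .$$
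This forces $h\ge\sqrt N/2$. $\square$

## 5. Conclusion

For a stable, controllable and observable linear stochastic system with nondegenerate output noise, no quantum realization stores less entropy under vacuum input than an explicit linear optical network. Nonlinear components, non-Gaussian states and additional modes cannot lower the minimum. When the task is to generate the output, the minimum fixes the asymptotic number of qubits per copy, and the saving over classical memory can be exponential. We have not determined the minimum for a device placed in a feedback loop, where the input is no longer in the vacuum state.

## References

[1] S. Wang, H. I. Nurdin, G. Zhang and M. R. James. Quantum optical realization of classical linear stochastic systems. *Automatica* 49, 2013. arXiv:1307.6041.

[2] M. R. James, H. I. Nurdin and I. R. Petersen. $H^\infty$ control of linear quantum stochastic systems. *IEEE Trans. Automat. Control* 53, 2008.

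[3] H. I. Nurdin, M. R. James and A. C. Doherty. Network synthesis of linear dynamical quantum stochastic systems. *SIAM J. Control Optim.* 48, 2009.

[4] M. Gu, K. Wiesner, E. Rieper and V. Vedral. Quantum mechanics can reduce the complexity of classical models. *Nature Commun.* 3, 762, 2012.

[5] A. J. P. Garner, Q. Liu, J. Thompson, V. Vedral and M. Gu. Provably unbounded memory advantage in stochastic simulation using quantum mechanics. *New J. Phys.* 19, 103009, 2017.

[6] W. Y. Suen, J. Thompson, A. J. P. Garner, V. Vedral and M. Gu. The classical-quantum divergence of complexity in modelling spin chains. *Quantum* 1, 25, 2017.

[7] Q. Liu, T. J. Elliott, F. C. Binder, C. Di Franco and M. Gu. Optimal stochastic modelling with unitary quantum dynamics. arXiv:1810.09668.

[8] D. D. C. Chang, G. D. Berk and M. Gu. How much randomness in a quantum process can be explained using memory? arXiv:2608.25878.

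[9] F. Guo, F. Mueller and Y. Liu. Memory-optimal sequential synthesis of multimode Gaussian transformations. arXiv:2609.05250.

[10] B. M. Terhal, M. Horodecki, D. W. Leung and D. P. DiVincenzo. The entanglement of purification. *J. Math. Phys.* 43, 2002.

[11] A.-R. Negari and Z. Baghali Khanian. Rényi entanglement of purification is non-additive. arXiv:2608.28897.

[12] A. Krohn-Grimberghe. The entanglement of purification is not additive. arXiv:2609.29539.

[13] G. Giedke, M. M. Wolf, O. Krüger, R. F. Werner and J. I. Cirac. Entanglement of formation for symmetric Gaussian states. *Phys. Rev. Lett.* 91, 107901, 2003.

[14] G. Adesso. Optimality of Gaussian entanglement of formation. arXiv:2608.01909.

[15] A. Ambainis, L. J. Schulman, A. Ta-Shma, U. Vazirani and A. Wigderson. The quantum communication complexity of sampling. *SIAM J. Comput.* 32, 2003.

[16] A. Lindquist and G. Picci. *Linear Stochastic Systems*. Springer, 2015.

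[17] B. Simon. Pointwise domination of matrices and comparison of $\mathcal I_p$ norms. *Pacific J. Math.* 97, 1981.

[18] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.

[19] S. Satpathy and P. Cuff. Gaussian secure source coding and Wyner's common information. arXiv:1506.00193.

[20] L. Bouten, R. van Handel and A. Silberfarb. Approximation and limit theorems for quantum stochastic models with unbounded coefficients. *J. Funct. Anal.* 254, 2008.

[21] L. Bouten, R. van Handel and M. R. James. An introduction to quantum filtering. *SIAM J. Control Optim.* 46, 2007.

[22] T. Vidick. A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the gap-Hamming-distance problem. *Chicago J. Theoret. Comput. Sci.*, 2012.
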